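\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\Err}{\mathcal E}
\newcommand{\bT}{\mathsf T}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\hx}{\widehat{\boldsymbol x}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\qedsymb}{\hfill\ensuremath{\blacksquare}}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
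\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Exa}{Example}
\allowdisplaybreaks

\title{Social Learning with Personal Truths: The Limits of Cooperation and the Cost of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all agents share one true hypothesis, a large network can learn it much faster than an isolated agent. We determine when this advantage survives if each agent has its own truth and all that is known is that neighbors seldom disagree. Each observation carries a small amount of information $d$, so learning alone takes order $1/d$ iterations. For every sequence of undirected bounded-degree networks, we identify the exact error level above which order $\log(1/d)$ iterations suffice, and below which even a fusion center needs order $1/d$. We also identify the exact level below which all monotone strategies need order $1/d$ iterations. This class includes traditional and adaptive social learning. The first level measures how much of the network breaks into small groups, and the second how much of it can be spread out in Euclidean space. They can be as far apart as $0$ and $1/2$. The same exponential gap appears in sparse block models with two unequal communities. A simple rule in which agents pool residuals attains the optimal level.
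\end{abstract}

\begin{IEEEkeywords}
Social learning, personalized learning, wisdom of crowds, minimax error, monotone strategies, stochastic block model.
\end{IEEEkeywords}

\section{Introduction and Related Work}

In social learning, networked agents test hypotheses by alternating between processing private observations and combining the beliefs of their neighbors~\cite{jadbabaie,zhao,nedic,lalitha,mitra,bordignon}. Under a common truth, many poorly informed agents can together reach an accurate decision. This effect is known as the wisdom of crowds~\cite{golub}. The combination step may take arithmetic averages, geometric averages, or minima. With two hypotheses, all these rules are \emph{monotone}: stronger evidence for a hypothesis at one agent never moves another agent away from it. Monotonicity is even an axiom in the theory of~\cite{molavi}.

Shumovskaia, Kayaalp, and Sayed~\cite{source} considered networks whose communities have different truths. For a Stochastic Block Model (SBM) with two communities, they showed that adaptive social learning (ASL)~\cite{bordignon} can give the \emph{expected} log-belief ratio the correct sign in both communities when its step-size is large enough. They also noted that a large step-size increases the variance. The earlier work~\cite{ntemos} gives sufficient conditions for eventual truth learning when agents cut links to neighbors with other truths.

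These results leave a basic question unanswered. An agent with informative observations eventually learns its truth alone, so the reason to cooperate is speed. Over which networks, and with which strategies, can agents with different truths learn much faster than they would alone? We answer this question for two hypotheses, undirected graphs, and any number of unknown communities.

Several lines of work are close to ours. For a common truth, the limits of decentralized decisions are found in~\cite{carpentiero}. For centralized denoising of signals with small total variation, minimax rates are known on grids and bounded-degree trees, along with upper bounds on general graphs~\cite{sadhanala,hutter,padilla}. Our bounds are two-sided on every graph. Hyperfiniteness~\cite{elek}, which underlies our first threshold, was recently shown to characterize when neighbors can \emph{coordinate} in a game with no unknown state~\cite{hutchcroft,peretz}. Here it is the obstacle to learning. For the symmetric two-community SBM with symmetric signals, local belief propagation is optimal~\cite{yu}, and it is monotone when the communities are assortative. We show that monotone rules fail once the communities are unequal. The benefit of removing the leading eigenvector from linear graph filters is known~\cite{wang}, whereas our impossibility results cover all nonlinear monotone rules. The tools that we borrow are credited where they are used.

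Our contributions are the following:
\begin{enumerate}
\item In Section~\ref{sec:general}, we characterize the optimal error on every finite network up to logarithmic factors, and we analyze a non-monotone strategy called residual pooling.
\item In Sections~\ref{sec:monotone} and~\ref{sec:large}, we bound the error of all monotone strategies and obtain the main result, Theorem~\ref{thm:main}. It gives the exact thresholds for the wisdom of crowds with and without monotonicity.
\item In Section~\ref{sec:sbm}, we show that in the model of~\cite{source}, monotone strategies speed up a minority community by at most a constant factor, while one negative weight can speed it up exponentially.
\end{enumerate}

\section{Social Learning Model}

A set $\N$ of $N$ agents communicates over a connected undirected graph with hop distance $\dist(k,\ell)$. The combination matrix $A=[a_{\ell k}]$ is symmetric and nonnegative, and its columns add up to one. For $\ell\ne k$, we have $a_{\ell k}>0$ exactly when $\ell$ and $k$ are neighbors. Metropolis weights are one example.

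The hypotheses are $\Theta=\{+1,-1\}$. The truth of agent $k$ is $x_k\in\Theta$, and we call $x=(x_k)$ the \emph{profile}. The share of trust that an average agent places on neighbors with a different truth is
\begin{align}
\cut(x)\triangleq\frac1N\sum_{k,\ell}a_{\ell k}\mathds 1\{x_k\ne x_\ell\}.
\end{align}
We model community structure by requiring only that $x$ belong to $\mathcal X_\eta\triangleq\{x:\cut(x)\le\eta\}$, where $\eta\in(0,1]$. The number, sizes, and locations of the communities are unknown.

At time $i\ge1$, agent $k$ observes $\bzeta_{k,i}\sim L_k(\cdot|x_k)$, independently over agents and time. A sufficient statistic is the \emph{score}
\begin{align}
\bs_{k,i}\triangleq\frac{L_k(\bzeta_{k,i}|{+1})-L_k(\bzeta_{k,i}|{-1})}{L_k(\bzeta_{k,i}|{+1})+L_k(\bzeta_{k,i}|{-1})}\in[-1,1],
\end{align}
which increases with the likelihood ratio.

\begin{Asm}[\bf Informativeness]\label{asm}
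There is $d\in(0,1)$ such that, for every agent $k$ and with $L_\pm=L_k(\cdot|{\pm1})$,
\begin{align}
\frac12\int\frac{(L_+-L_-)^2}{L_++L_-}=d.
\end{align}
\end{Asm}
\noindent The likelihoods may otherwise be arbitrary and agent-dependent. The means of a score under the two hypotheses have sum $0$ and difference $2d$, and its second moments have sum $2d$. Therefore,
\begin{align}\label{eq:moments}
\E\,\bs_{k,i}=d\,x_k,\qquad \E\,\bs_{k,i}^2\le2d.
\end{align}

A \emph{strategy} specifies each decision $\hx_{k,i}\in\Theta$ as a function of an independent random seed and of the scores that can have reached agent $k$. These are the $\bs_{\ell,j}$ with $j\le i$ and $j+\dist(k,\ell)\le i+1$. The function may depend on $A$, on $\eta$, and on the likelihoods. A \emph{fusion center} may use all scores up to time $i$. A strategy is \emph{monotone} if, for every seed, each decision is nondecreasing in each score. We set $\sign(0)=+1$.

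For instance, ASL decides by the sign of the log-belief ratio
\begin{align}
\boldsymbol\beta_{k,i}=\sum_\ell a_{\ell k}\Big((1-\delta)\boldsymbol\beta_{\ell,i-1}+\delta\log\frac{1+\bs_{\ell,i}}{1-\bs_{\ell,i}}\Big),
\end{align}
so it is monotone for every step-size $\delta\in(0,1)$. The rules of~\cite{jadbabaie,zhao,nedic,lalitha,mitra} are also compositions of nondecreasing maps.

We measure performance by the minimax fraction of mistaken agents:
\begin{align}
e_i(x)&\triangleq\frac1N\sum_k\Prob_x(\hx_{k,i}\ne x_k),\\
\Err_i(\eta)&\triangleq\inf_{\text{strategies}}\ \max_{x\in\mathcal X_\eta}e_i(x).
\end{align}
The infimum over monotone strategies is written $\Err_i^\mon(\eta)$. Both quantities are nonincreasing in $i$. We will use two elementary lemmas.

\begin{Lem}[\bf Comparison of profiles]\label{lem:compare}
Let a decision $\hx$ use the first $i$ scores of the agents in a set $\mathcal W$, and let $|\mathcal Z|\le M$. Suppose that $x=x'$ on $\mathcal W\setminus\mathcal Z$, or that $\hx$ is monotone and $x\le x'$ on $\mathcal W\setminus\mathcal Z$. Then,
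\begin{align}
\Prob_x(\hx=+1)\le\Prob_{x'}(\hx=+1)+\sqrt{2iMd}.
\end{align}
\end{Lem}
\begin{proof}
We have $1-\int\sqrt{L_+L_-}=\frac12\int(\sqrt{L_+}-\sqrt{L_-})^2\le d$. Replacing $x$ by $x'$ on $\mathcal Z$ therefore changes the law of the data by at most $(1-(1-d)^{2iM})^{1/2}\le\sqrt{2iMd}$ in total variation. Next, a bounded nondecreasing function $g$ of one score satisfies
\begin{align}\label{eq:order}
\E_+g-\E_-g=\int(g(s)-g(0))\,s\,(L_++L_-)\ge0.
\end{align}
Applying this to one score at a time shows that raising the remaining truths cannot decrease the probability that a monotone decision equals $+1$.
\end{proof}

Fix positive integers $n,M,R$. A \emph{panel rule} gives each agent $k$ either a fair coin or a panel $\mathcal B_k$ of at least $M$ agents within $R$ hops. In the second case, the agent decides by the sign of $\sum_{\ell\in\mathcal B_k}\sum_{j\le n}\bs_{\ell,j}$. Panel rules are monotone and finish by time $n+R$.

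\begin{Lem}[\bf Panel rules]\label{lem:panel}
(a) If the profile is random and $\Prob(\bx_\ell\ne\bx_k)\le r$ for all $\ell\in\mathcal B_k$, then agent $k$ errs with probability at most $4r+e^{-nMd/19}$.

(b) If every distribution on $\mathcal X_\eta$ admits a panel rule with expected error at most $\alpha$, then $\Err^\mon_{n+R}(\eta)\le\alpha$.
\end{Lem}
\begin{proof}
With probability at least $1-4r$, at most a quarter of the panel disagrees with $k$. Fix such a profile and let $m=n|\mathcal B_k|d$. By~\eqref{eq:moments}, the panel sum multiplied by $x_k$ has mean at least $m/2$ and variance at most $2m$. Its centered terms are bounded by $2$, so Bernstein's inequality bounds the error by $e^{-3m/56}\le e^{-m/19}$. For (b), there are finitely many profiles and panel rules. The minimax theorem gives a random panel rule with error at most $\alpha$ at every $x\in\mathcal X_\eta$.
\end{proof}

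\section{Truth Learning}

\subsection{General Strategies}\label{sec:general}

A small and loosely attached group may have a truth of its own, and outsiders hold no information about it. We count how many agents can be in this position at once. Let $\partial S\triangleq\sum_{k\in S,\ell\notin S}a_{\ell k}$.

\begin{Def}[\bf Fragmentation]
For $\eta>0$, let $\Phi(\eta,M)$ be the largest fraction of agents that can be covered by disjoint sets $S_1,S_2,\dots$ with $|S_j|\le M$ and $\sum_j\partial S_j\le\eta N/2$.
\end{Def}

\begin{Thm}[\bf Optimal error on any network]\label{thm:finite}
For all positive integers $i$ and $M$,
\begin{align}\label{eq:lower}
\Err_i(\eta)\ge\tfrac12\,\Phi(\eta,M)\big(1-\sqrt{2iMd}\big),
\end{align}
and the same bound holds for a fusion center. Conversely, for every positive integer $n$ and all $i\ge n+1/\eta$,
\begin{align}\label{eq:upper}
\Err_i^\mon(\eta)\le{}&264\,(1+\log 2M)\Big(\Phi(\eta,M)+\frac MN\Big)\nonumber\\
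&+e^{-nMd/19}.
\end{align}
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:finite}.
\end{proof}

Thus, up to logarithmic factors and the delay $1/\eta$, fragmentation at scale $M\ll N$ is the only obstacle to an $M$-fold speed-up. The factor $\log M$ in~\eqref{eq:upper} matters, however. With $\eta$ fixed, it eventually makes the bound useless as we ask for larger speed-ups. We now remove it by giving up monotonicity.

The \emph{residual pooling} strategy has a parameter $h\in(0,1]$ and integer parameters $M,n,t\ge1$ and $K\ge0$. It begins with an offline step that depends only on the graph. Start from $U=\N$. As long as some $S\subseteq U$ satisfies
\begin{align}\label{eq:trim}
1\le|S|\le M,\qquad\sum_{k\in S,\ \ell\in U\setminus S}a_{\ell k}<h|S|,
\end{align}
remove $S$ from $U$. The removed agents toss fair coins. Let $A'$ be the restriction of $A$ to the final set $U$, with the lost weights moved to the diagonal, and let $B=[b_{\ell k}]=(I+A')/2$.

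Each agent $k\in U$ collects $n$ observations and initializes $K+1$ variables:
\begin{align}
\bz_{k,0}^{(0)}=\dots=\bz_{k,0}^{(K)}=\by_k\triangleq\frac1{nd}\sum_{j\le n}\bs_{k,j}.
\end{align}
With the convention $\bz^{(-1)}\equiv0$, it then performs, for $\tau=1,\dots,t$ and $m=0,\dots,K$,
\begin{align}\label{eq:residual}
\bz^{(m)}_{k,\tau}=\bz^{(m-1)}_{k,\tau-1}+\sum_{\ell\in U} b_{\ell k}\big(\bz^{(m)}_{\ell,\tau-1}-\bz^{(m-1)}_{\ell,\tau-1}\big),
\end{align}
and decides by the sign of $\bz^{(K)}_{k,t}$. Layer $0$ is ordinary averaging. Every other layer averages only its difference from the layer below. The idea of smoothing residuals is Tukey's~\cite{tukey}, and the resulting polynomial in $B$ is the maximally flat filter of~\cite{herrmann}.

\begin{Thm}[\bf Residual pooling]\label{thm:residual}
For even $t$ and every profile $x$,
\begin{align}\label{eq:res1}
e_{n+t}(x)\le{}&\frac{\Phi(4h,M)}2+\frac{t\cut(x)}{K+1}\nonumber\\
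&+\frac{2^{K+1}}{nd}\Big(\frac2M+e^{-h^2t/16}\Big).
\end{align}
In particular, for $M\ge2$ and $\gamma\in(0,1)$, the choices $t=2\lceil8h^{-2}\log M\rceil$ and $K=\lfloor\gamma\log_2M\rfloor$ give
\begin{align}\label{eq:res2}
e_{n+t}(x)\le\frac{\Phi(4h,M)}2+\frac{14\cut(x)}{\gamma h^2}+\frac6{ndM^{1-\gamma}}.
\end{align}
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:residual}.
\end{proof}

For $K=0$, the bound~\eqref{eq:res1} shows the trade-off observed in~\cite{source}: longer averaging reduces the noise but mixes the communities. Additional layers resolve this conflict, since the middle term of~\eqref{eq:res2} does not grow with $M$.

\subsection{Monotone Strategies}\label{sec:monotone}

Monotone strategies face a second obstacle, which can be present even when no small group is loosely attached.

\begin{Def}[\bf Spreading]
Assign to each agent a point $f_k$ in a Euclidean space of any dimension, subject to
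\begin{align}\label{eq:energy}
\frac1N\sum_{k,\ell}a_{\ell k}\|f_k-f_\ell\|^2\le\eta.
\end{align}
Call $k$ \emph{isolated} if at most $M$ agents $\ell$ satisfy both $\dist(k,\ell)\le R$ and $\|f_k-f_\ell\|<1$. Let $\Psi(\eta,M,R)$ be the largest possible fraction of isolated agents.
\end{Def}

Mapping the sets $S_j$ and their common complement to the vertices of a simplex with unit sides shows that $\Phi(\eta,M)\le\Psi(\eta,M,R)$. Spreading is an averaged form of coarse embeddability into Hilbert space.

\begin{Thm}[\bf Error of monotone strategies]\label{thm:monotone}
For all $\eta_0>0$, $b\in(0,1/4]$, and positive integers $i,n,M,R$,
\begin{align}
\Err_i^\mon(\eta)&\ge\frac{\Psi(\eta_0,M,i)}2-\sqrt{iMd}\nonumber\\
&\quad-2b-\frac{\sqrt{\eta_0\log(2/b^3)}}{b\,\eta},\label{eq:monlower}\\
\Err_{n+R}^\mon(\eta)&\le\frac{\Psi(\eta_0,M,R)}2+\frac{4\eta}{\eta_0}+e^{-nMd/19}.\label{eq:monupper}
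\end{align}
With $\Psi(\eta_0,M,\infty)$ in its first term, the bound~\eqref{eq:monlower} also holds for a monotone fusion center.
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:monotone}.
\end{proof}

The lower bound pairs profiles in which $x_k=+1$ with profiles in which $x'_k=-1$, although $x'\ge x$ at all but $M$ of the agents that $k$ can hear. The two profiles may be easy to tell apart. A monotone agent, however, is pushed in the wrong direction by the evidence that distinguishes them.

\subsection{Large Networks}\label{sec:large}

Consider a sequence of networks with $N\to\infty$ and degrees at most $\Delta$. Define
\begin{align}
\Phi^\star&\triangleq\inf_{\eta>0}\ \sup_M\ \limsup_{N\to\infty}\Phi(\eta,M),\\
\Psi^\star&\triangleq\inf_{\eta>0}\ \sup_M\ \inf_R\ \limsup_{N\to\infty}\Psi(\eta,M,R),
\end{align}
where $M$ and $R$ range over the positive integers. These numbers depend only on the networks, and $0\le\Phi^\star\le\Psi^\star\le1$. For a target error $\alpha$, the \emph{learning time} $T$ is the least $i$ such that $\limsup_N\Err_i(\eta)\le\alpha$. We define $T^\mon$ in the same way from $\Err_i^\mon$. By Lemmas~\ref{lem:compare} and~\ref{lem:panel} with $M=1$, learning alone takes time $\Theta(1/d)$.

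\begin{Thm}[\bf Wisdom of crowds with personal truths]\label{thm:main}
Fix $\alpha\in(0,1/2)$. The following statements hold as $d\to0$ with $\eta$ fixed, uniformly over all likelihoods satisfying Assumption~\ref{asm}.
\begin{enumerate}
\item[(a)] If $\alpha<\Phi^\star/2$, then $T=\Theta(1/d)$ for every $\eta$, even for a fusion center.
\item[(b)] If $\alpha>\Phi^\star/2$, then $T=\Theta(\log(1/d))$ for every sufficiently small $\eta$. Residual pooling attains this order.
\item[(c)] If $\alpha<\Psi^\star/2$, then $T^\mon=\Theta(1/d)$ for every $\eta$.
\item[(d)] If $\alpha>\Psi^\star/2$, then $T^\mon=o(1/d)$ for every sufficiently small $\eta$. Random panel rules attain this.
\end{enumerate}
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:main}.
\end{proof}

For $\alpha\ne\Phi^\star/2$ and small $\eta$, optimal cooperation therefore gives either an exponential speed-up or only a constant factor. No network sequence lies in between. Among monotone strategies, no nonlinear rule has a better threshold than plain summation of scores. When $\Phi^\star<2\alpha<\Psi^\star$, every monotone strategy is exponentially slower than residual pooling. All three extreme cases occur.

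\begin{Exa}[\bf Planar networks: $\Phi^\star=\Psi^\star=1$]
Deleting $O(N/\sqrt M)$ vertices splits any planar graph into components of size at most $M$~\cite{lipton}. These components and the deleted singletons have total boundary $O(N/\sqrt M)$, so $\Phi^\star=1$. Over a planar sensor network with fixed $\eta$, every strategy has bounded speed-up.
\end{Exa}

\begin{Exa}[\bf Expanders: $\Phi^\star=\Psi^\star=0$]
Suppose that all eigenvalues of $A$ but one have modulus at most $\lambda<1$. Under~\eqref{eq:energy}, let $\mathcal G$ contain the agents whose point is at distance less than $1/2$ from the mean of the $f_k$. The Poincar\'e and Markov inequalities give $|\N\setminus\mathcal G|\le2\eta N/(1-\lambda)$. An $R$-step walk from an isolated $k\in\mathcal G$ ends in $\mathcal G$ with probability at most $M(\lambda^R+1/N)$, which is below $1/2$ for large $R$ and $N$. Since $A^R$ is doubly stochastic, there are at most $2|\N\setminus\mathcal G|$ such agents. Hence $\Psi\le6\eta/(1-\lambda)$ and $\Psi^\star=0$.
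\end{Exa}

\begin{Exa}[\bf Overlapping communities: $\Phi^\star=0$, $\Psi^\star=1$]
We use a version of the covering construction of~\cite{ags}. Take $3$-regular graphs $(V_0,E_0)$ whose girth tends to infinity. On the pairs $(v,z)\in V_0\times\{0,1\}^{E_0}$, link $(v,z)$ to $(v',z')$ when $vv'\in E_0$ and $z,z'$ differ exactly in coordinate $vv'$. Keep one connected component, and give weight $1/4$ to each link and self-loop. Every coordinate of $z$ splits the agents into two communities.

The girth of this network also tends to infinity. Eventually every set with $|S|\le M$ induces a forest, so $\partial S\ge|S|/4$ and $\Phi(\eta,M)\le2\eta$. Thus $\Phi^\star=0$.

The points $f_{(v,z)}=\sqrt\eta\,z$ satisfy~\eqref{eq:energy}. For two agents $(v,z)$ and $(v',z')$, the coordinates where $z$ and $z'$ differ form a subgraph whose odd-degree vertices are $v$ and $v'$, or none if $v=v'$. If their points are at distance less than $1$, this subgraph has fewer than $1/\eta$ edges. For large girth it is then a forest, and hence a possibly empty path from $v$. There are at most $3\cdot2^{1/\eta}$ such paths. For $M\ge3\cdot2^{1/\eta}$, all agents are isolated, even with $R=\infty$. Thus $\Psi^\star=1$.

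On these networks, residual pooling reaches any target error in $O(\log(1/d))$ iterations when $\eta$ is small. A monotone fusion center that knows the graph is still no better than coin tossing, in the worst case, after $o(1/d)$ iterations.
\end{Exa}

\begin{Rem}
The proof of part (b) uses one observation per agent. Restarting residual pooling every $O(\log(1/d))$ iterations therefore tracks drifting truths. The error increases by at most the fraction of agents whose truth has changed since the observation in use. \qedsymb
\end{Rem}

\section{Stochastic Block Model}\label{sec:sbm}

The cost of monotonicity does not rely on worst-case profiles. Consider the directed SBM of~\cite{source}, with communities $\C_0$ and $\C_1$ of sizes $n_0,n_1\to\infty$. An agent in $\C_0$ listens to each member of $\C_0$ with probability $p_0$ and to each member of $\C_1$ with probability $q_1$. For an agent in $\C_1$, the probabilities are $p_1$ for its own community and $q_0$ for the other. All links are independent. We take the sparse regime with equal mean degrees $D>1$:
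\begin{align}
p_0n_0&=D(1-\epsilon_0),&q_1n_1&=D\epsilon_0,\nonumber\\
p_1n_1&=D(1-\epsilon_1),&q_0n_0&=D\epsilon_1.
\end{align}
The constants satisfy $0<\epsilon_1<\epsilon_0$ and $\epsilon_0+\epsilon_1<1$. Let
\begin{align}
\lambda\triangleq1-\epsilon_0-\epsilon_1,\qquad\pi\triangleq\frac{\epsilon_1}{\epsilon_0+\epsilon_1}<\frac12.
\end{align}
If $q_0=q_1$, then $\pi=n_0/(n_0+n_1)$, so we call $\C_0$ the minority. Let $J\ge1$ be the least integer with $\pi+(1-\pi)\lambda^J\le1/2$, and let $V\triangleq\sum_{j=0}^{J-1}D^j$.

All agents have the same likelihoods. The profile $x^+$ equals $+1$ on $\C_0$ and $-1$ on $\C_1$, and $x^-=-x^+$. Agents know the model parameters but not the realized graph or the memberships. Accordingly, a strategy is \emph{anonymous} if $\hx_{k,i}$ is a function of the unlabeled graph of paths of length at most $i$ into $k$, with the available scores and independent seeds attached to its vertices. ASL with the averaging rule is anonymous.

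\begin{Thm}[\bf Learning by a minority]\label{thm:sbm}
Let $n_0,n_1\to\infty$ with $i$ and $d$ fixed.

(a) For every monotone anonymous strategy and every $k\in\C_0$,
\begin{align}\label{eq:sbmlower}
&\tfrac12\Prob_{x^+}(\hx_{k,i}\ne+1)+\tfrac12\Prob_{x^-}(\hx_{k,i}\ne-1)\nonumber\\
&\qquad\ge\tfrac12-V^2\sqrt{2id}-o(1).
\end{align}

(b) Suppose that $\kappa\triangleq D\lambda^2>1$, and let $t=\lceil\log(2\kappa/d)/\log\kappa\rceil$. Let $\overline\by_j$ be the average of $\bs_{\ell,1}/d$ over the agents $\ell$ whose shortest path to $k$ has length $j$, or zero if there are none. At time $2t$, agent $k$ can decide by the sign of
\begin{align}\label{eq:extrapolate}
\bz\triangleq\lambda^{-t}\,\overline\by_t-(\lambda^{-t}-1)\,\overline\by_{2t}.
\end{align}
Its error probability is at most $1200/(\kappa-1)+o(1)$, for every $k$ and every assignment of truths to the two communities.
\end{Thm}
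\begin{proof}
See Appendix~\ref{apx:sbm}.
\end{proof}

For a large fixed $D$, the rule~\eqref{eq:extrapolate} is accurate after $O(\log(1/d))$ iterations, while monotone rules need $\Omega(1/d)$. The negative weight lets an agent subtract the opinion of the population at large from that of its surroundings.

\begin{Rem}
Part (a) holds however small $\epsilon_0$ is, and for every ASL step-size. It thus covers the regime in which~\cite{source} predicts the correct sign of the expected log-belief ratio. With weak signals, a correct mean is compatible with an error probability close to $1/2$. \qedsymb
\end{Rem}

\section{Conclusions}

Two geometric quantities determine whether agents with different truths gain an unbounded speed-up from cooperation. Fragmentation sets the limit for all strategies, and spreading sets the limit for monotone ones. When they differ, tuning the step-size or the nonnegative combination weights cannot close the gap, while residual pooling does. Our results concern two hypotheses and equally informative agents. In Theorems~\ref{thm:main} and~\ref{thm:sbm}, the network grows before the signals weaken. We have not addressed the two critical values of $\alpha$, the optimal constants, or the offline cost of finding the sets in~\eqref{eq:trim} and the panels.

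\appendices

\section{Proof of Theorem~\ref{thm:finite}}\label{apx:finite}

\emph{Lower bound.} Take sets $S_j$ that attain $\Phi=\Phi(\eta,M)$. Give each set an independent uniform sign, and give $+1$ to all other agents. Every such profile has $\cut(x)\le\frac2N\sum_j\partial S_j\le\eta$. For $k\in S_j$, pair each profile with the one obtained by flipping $S_j$. By Lemma~\ref{lem:compare}, the two error probabilities of $k$ add up to at least $1-\sqrt{2iMd}$. Averaging gives~\eqref{eq:lower}.

\emph{Choice of panels.} By Lemma~\ref{lem:panel}(b), we may fix a distribution on $\mathcal X_\eta$. Define the metric
\begin{align}
\rho(k,\ell)\triangleq\Prob(\bx_k\ne\bx_\ell)+\eta\dist(k,\ell).
\end{align}
It satisfies $\sum_{k,\ell}a_{\ell k}\rho(k,\ell)\le2\eta N$. Let $r_k$ be the largest $r\in(0,1]$ such that $\{\ell:\rho(k,\ell)<r\}$ has at most $M$ members. The triangle inequality gives $|r_k-r_\ell|\le\rho(k,\ell)$.

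If $r_k<1$, let $\mathcal B_k=\{\ell:\rho(k,\ell)\le r_k\}$. This panel has more than $M$ members, all within $\lfloor1/\eta\rfloor$ hops. If $r_k=1$, use a coin. In both cases, agent $k$ errs with probability at most $4r_k+e^{-nMd/19}$. With $H=1+\log2M$ and $\overline\Phi=\Phi+M/N$, it remains to show that
\begin{align}\label{eq:radii}
\sum_kr_k\le66H\overline\Phi N.
\end{align}

\emph{A random partition.} We adapt the partition of~\cite{ckr,frt} to variable radii. Draw $\boldsymbol u$ uniformly from $[0,1/3]$, and independently order the agents uniformly at random. Assign agent $k$ to the first member $c$ of
\begin{align}
\mathcal K_k\triangleq\{c:\rho(k,c)\le\boldsymbol u\,r_k\}.
\end{align}
This set contains $k$ and has at most $M$ members. The agents assigned to the same $c$ form a cluster $S$, and we write $r_S=r_c$. For $k\in S$, we have $\frac23r_k\le r_S\le\frac43r_k$, and hence $\rho(k,c)\le r_c/2$. It follows that $|S|\le M$.

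Agents $k$ and $\ell$ are separated only if the first member of $\mathcal K_k\cup\mathcal K_\ell$ belongs to exactly one of the two sets. Number the at most $2M$ candidates in the order in which they enter this union as $\boldsymbol u$ grows. The quantities $\rho(k,c)-\boldsymbol ur_k$ and $\rho(\ell,c)-\boldsymbol ur_\ell$ differ by at most $\frac43\rho(k,\ell)$. A candidate $c$ can thus belong to exactly one set only if
\begin{align}
|\rho(k,c)-\boldsymbol ur_k|\le\tfrac43\rho(k,\ell),
\end{align}
which has probability at most $8\rho(k,\ell)/r_k$. When the $j$-th candidate is in the union, the union has at least $j$ members, so that candidate comes first with conditional probability at most $1/j$. The separation probability is therefore at most $8H\rho(k,\ell)/r_k$, and
\begin{align}\label{eq:partition}
\E\sum_Sr_S\,\partial S\le\frac{32H}3\sum_{k,\ell}a_{\ell k}\rho(k,\ell)\le\frac{64}3H\eta N.
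\end{align}
Fix a partition for which the sum is at most this bound.

Call a cluster \emph{loose} if $\partial S\le\eta|S|/(2\overline\Phi)$. Loose clusters cover at most $\Phi N$ agents. Otherwise, collect them one by one until their total size first exceeds $\Phi N$. That size is at most $\overline\Phi N$, so their total boundary is at most $\eta N/2$, contradicting the definition of $\Phi$. We use $r_S\le1$ for loose clusters and~\eqref{eq:partition} for the others to get
\begin{align}
\sum_kr_k\le\frac32\sum_Sr_S|S|\le\frac32\Phi N+64H\overline\Phi N.
\end{align}
This implies~\eqref{eq:radii}, and hence~\eqref{eq:upper}.

\section{Proof of Theorem~\ref{thm:residual}}\label{apx:residual}

\emph{Removed agents.} Every link that leaves a removed set is counted in~\eqref{eq:trim} when its first endpoint is removed. It lies on the boundary of at most two removed sets. Their total boundary is thus at most $2hN$, so they cover at most $\Phi(4h,M)N$ agents. Their coins account for the first term of~\eqref{eq:res1}. In the rest of the proof, vectors are indexed by $U$.

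\emph{The filter.} Write the eigenvalues of $B$ as $1-\sigma$, with $\sigma\in[0,1]$. On the corresponding eigenspace, layer $m$ after $\tau$ steps equals $p_{\tau,m}$ times the input. By~\eqref{eq:residual},
\begin{align}
p_{\tau,m}=(1-\sigma)p_{\tau-1,m}+\sigma p_{\tau-1,m-1},
\end{align}
with $p_{0,m}=1$ for $m\ge0$ and $p_{\tau,-1}=0$. The solution is $p_{\tau,m}=\Prob(\mathrm{Bin}(\tau,\sigma)\le m)$. Hence the output is $F\by$, where the symmetric matrix $F$ has eigenvalues $p=p_{t,K}$. Markov's inequality, applied to the binomial variable and to $2^{-\mathrm{Bin}(t,\sigma)}$, gives
\begin{align}\label{eq:filter}
(1-p)^2\le\frac{t\sigma}{K+1},\qquad p^2\le2^K\Big(1-\frac\sigma2\Big)^t.
\end{align}
A wrong sign contributes at least $1$ to $\|F\by-x\|^2$. The entries of $\by$ are independent, with means $x_k$ and variances at most $2/(nd)$. With $Q=(I+B)/2$, the bounds~\eqref{eq:filter} yield
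\begin{align}\label{eq:mse}
\E\|F\by-x\|^2\le\frac{t\,x^\bT(I-B)x}{K+1}+\frac{2^{K+1}}{nd}\Tr Q^t.
\end{align}
Moreover, $x^\bT(I-B)x=\frac14\sum_{k,\ell\in U}a_{\ell k}(x_k-x_\ell)^2\le N\cut(x)$.

\emph{The trace.} The principle that expansion of small sets limits the number of large eigenvalues is due to~\cite{abs}. We use the truncation argument found in~\cite{goel}. Let
\begin{align}
\mathcal D(f)\triangleq f^\bT(I-A')f=\frac12\sum_{k,\ell\in U}a_{\ell k}(f_k-f_\ell)^2.
\end{align}
For a probability vector $f$, let $g_k=\max\{f_k-1/M,0\}$. The support of $g$ has at most $M$ members, and no subset of $U$ satisfies~\eqref{eq:trim}. Integrating over the level sets of $g^2$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{align}
h\|g\|^2\le\frac12\sum_{k,\ell\in U}a_{\ell k}|g_k^2-g_\ell^2|\le\sqrt{2\mathcal D(g)}\,\|g\|.
\end{align}
Since $\mathcal D(f)\ge\mathcal D(g)$ and $g_k^2\ge f_k^2-2f_k/M$, it follows that $\mathcal D(f)\ge\frac{h^2}2(\|f\|^2-2/M)$. The matrix $Q=I-(I-A')/4$ is doubly stochastic with eigenvalues in $[0,1]$. Therefore $\|Qf\|^2\le f^\bT Qf=\|f\|^2-\mathcal D(f)/4$, and
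\begin{align}
\|Qf\|^2-\frac2M\le\Big(1-\frac{h^2}8\Big)\Big(\|f\|^2-\frac2M\Big).
\end{align}
Iterating $t/2$ times from the $k$-th basis vector gives $[Q^t]_{kk}\le2/M+e^{-h^2t/16}$. Substituting into~\eqref{eq:mse} proves~\eqref{eq:res1}.

The stated choices of $t$ and $K$ satisfy $e^{-h^2t/16}\le1/M$, $2^K\le M^\gamma$, $t\le19h^{-2}\log M$, and $K+1\ge\gamma\log_2M$. Since $19\log2<14$, we obtain~\eqref{eq:res2}.

\section{Proof of Theorem~\ref{thm:monotone}}\label{apx:monotone}

\emph{Upper bound.} The argument parallels the duality between coarse embeddings and Poincar\'e inequalities in~\cite{tessera}. Fix a distribution $\mu$ on $\mathcal X_\eta$. Regard $f_k=\frac12\sqrt{\eta_0/\eta}\,\bx_k$ as a point of the Euclidean space $L^2(\mu)$. Then,
\begin{align}
\|f_k-f_\ell\|^2=\frac{\eta_0}\eta\,\Prob(\bx_k\ne\bx_\ell),
\end{align}
so~\eqref{eq:energy} holds with $\eta_0$. The isolated agents form a fraction of at most $\Psi(\eta_0,M,R)$, and they toss coins. Every other agent has more than $M$ agents within $R$ hops, each of which disagrees with it with probability less than $\eta/\eta_0$. Taking them as its panel and applying Lemma~\ref{lem:panel} proves~\eqref{eq:monupper}.

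\emph{A random profile.} For the lower bound, let $f$ attain $\Psi(\eta_0,M,i)$, and set $\omega=\log(2/b^3)$. As in~\cite{connes}, we produce sets with small boundary by thresholding a Gaussian field. Let $\bX$ be a centered Gaussian vector with covariance
\begin{align}
C_{k\ell}=\exp\big(-\omega\|f_k-f_\ell\|^2\big),
\end{align}
which is a positive semidefinite kernel. Let $\boldsymbol w$ be independent and uniform on $[-b,b]$, and set $\bx_\ell=\sign(\bX_\ell+\boldsymbol w)$. Then,
\begin{align}
\Prob(\bx_k\ne\bx_\ell)\le\frac{\E|\bX_k-\bX_\ell|}{2b}\le\frac{\sqrt{2\omega}\,\|f_k-f_\ell\|}{2b}.
\end{align}
The Cauchy--Schwarz inequality gives $\E\cut(\bx)\le\sqrt{\omega\eta_0}/b$, so
\begin{align}\label{eq:outside}
\Prob(\bx\notin\mathcal X_\eta)\le\frac{\sqrt{\omega\eta_0}}{b\,\eta}.
\end{align}

\emph{Reflection and shift.} Fix an isolated agent $k$, and define
\begin{align}
\bX'_\ell=\bX_\ell-2C_{k\ell}\bX_k,\quad\bx'_\ell=\sign(\bX'_\ell+\boldsymbol w+b^2).
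\end{align}
The vector $(\bX_\ell-C_{k\ell}\bX_k)_\ell$ is independent of $\bX_k$, so $\bX'$ has the same law as $\bX$. The laws of $\boldsymbol w$ and $\boldsymbol w+b^2$ are at total variation distance $b/2$. Hence the laws of $\bx$ and $\bx'$ are at distance at most $b/2$.

Consider the event $\Omega=\{2b<\bX_k\le1/b\}$. Since $b\le1/4$,
\begin{align}
\frac12\ge\Prob(\Omega)\ge\frac12-\frac{2b}{\sqrt{2\pi}}-\frac{b^2}2\ge\frac12-b.
\end{align}
On $\Omega$, we have $\bx_k=+1$ and $\bx'_k=-1$. Furthermore, if $\|f_k-f_\ell\|\ge1$, then $C_{k\ell}\le b^3/2$. On $\Omega$ this gives $2C_{k\ell}\bX_k\le b^2$, and thus $\bx'_\ell\ge\bx_\ell$. Since $k$ is isolated, at most $M$ agents within $i$ hops violate this inequality.

For a monotone strategy, let $g(x)=\Prob_x(\hx_{k,i}=+1)$. Lemma~\ref{lem:compare} gives $g(\bx)\le g(\bx')+\sqrt{2iMd}$ on $\Omega$. The error probability of agent $k$ under the random profile is therefore
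\begin{align}
&\E\big[(1-g(\bx))\mathds 1\{\bx_k=+1\}+g(\bx)\mathds 1\{\bx_k=-1\}\big]\nonumber\\
&\ge\E\big[(1-g(\bx))\mathds 1\{\bx_k=+1\}+g(\bx')\mathds 1\{\bx'_k=-1\}\big]-\tfrac b2\nonumber\\
&\ge\Prob(\Omega)\big(1-\sqrt{2iMd}\big)-\tfrac b2\nonumber\\
&\ge\tfrac12-2b-\sqrt{iMd}.
\end{align}
Summing over the isolated agents gives
\begin{align}
\E\,e_i(\bx)\ge\tfrac12\Psi(\eta_0,M,i)-2b-\sqrt{iMd}.
\end{align}
On the other hand, $\E\,e_i(\bx)\le\max_{x\in\mathcal X_\eta}e_i(x)+\Prob(\bx\notin\mathcal X_\eta)$. Together with~\eqref{eq:outside}, this proves~\eqref{eq:monlower}. For a fusion center, the same proof applies with $R=\infty$.

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

The panels $\mathcal B_k=\{k\}$ show that $T\le T^\mon=O(1/d)$.

(a) For any $\eta$, there is $M$ with $\limsup_N\Phi(\eta,M)>2\alpha$. By~\eqref{eq:lower}, there is $c>0$ such that $\limsup_N\Err_i(\eta)>\alpha$ for all $i\le c/d$.

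(b) Let $\varepsilon=(\alpha-\Phi^\star/2)/3$. Choose $h\le1$ such that $\limsup_N\Phi(4h,M)\le\Phi^\star+2\varepsilon$ for every $M$, and let $\eta\le\varepsilon h^2/28$. Apply~\eqref{eq:res2} with $n=1$, $\gamma=1/2$, and $M=\lceil36/(\varepsilon d)^2\rceil$. The limiting error is at most $\Phi^\star/2+3\varepsilon=\alpha$, at time $1+t=O(\log(1/d))$.

Conversely, both constant profiles belong to $\mathcal X_\eta$, and a decision at time $i$ uses at most $(\Delta+1)^i$ agents. Lemma~\ref{lem:compare} gives
\begin{align}
\Err_i(\eta)\ge\tfrac12\Big(1-\sqrt{2i(\Delta+1)^id}\Big),
\end{align}
so $T=\Omega(\log(1/d))$.

(c) Fix $\eta$, and let $b=\varepsilon=(\Psi^\star/2-\alpha)/6$. Choose $\eta_0$ so that the last fraction in~\eqref{eq:monlower} is at most $\varepsilon$. Then choose $M$ such that $\limsup_N\Psi(\eta_0,M,R)\ge\Psi^\star-2\varepsilon$ for every $R$. For all $i\le\varepsilon^2/(Md)$, we get $\limsup_N\Err_i^\mon(\eta)\ge\Psi^\star/2-5\varepsilon>\alpha$.

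(d) Let $\varepsilon=(\alpha-\Psi^\star/2)/3$. Choose $\eta_0$ such that every $M$ admits an $R(M)$ with $\limsup_N\Psi(\eta_0,M,R(M))\le\Psi^\star+2\varepsilon$. For $\eta\le\varepsilon\eta_0/4$, the bound~\eqref{eq:monupper} gives
\begin{align}
T^\mon\le R(M)+\Big\lceil\frac{19\log(1/\varepsilon)}{Md}\Big\rceil.
\end{align}
Multiply by $d$, let $d\to0$, and then let $M\to\infty$.

\section{Proof of Theorem~\ref{thm:sbm}}\label{apx:sbm}

Explore the incoming links of agent $k$ to a fixed depth. The expected number of agents reached is bounded, the probability of reaching one twice tends to zero, and the binomial link counts converge to Poisson variables. The explored graph with its memberships thus converges in total variation to the following tree, as in~\cite{mns}. Each vertex has $\mathrm{Poisson}(D)$ children. Independently of the shape of the tree, each child copies the community of its parent with probability $\lambda$. Otherwise it draws a fresh community, which is $\C_0$ with probability $\pi$. It suffices to prove both claims on this tree, rooted at $k$.

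\subsection{Monotone Strategies}

\emph{Marks.} Let $Q_\pm$ be the laws of the first $i$ scores of an agent with truth $\pm1$. Their total variation distance $\varepsilon$ lies in $(0,\sqrt{2id}]$. We may assume that $2\varepsilon V^2\le1$, since~\eqref{eq:sbmlower} is trivial otherwise. Separating the common part of the two laws, write
\begin{align}
Q_\pm=(1-\varepsilon)Q_0+\varepsilon Q'_\pm.
\end{align}
Mark each vertex of the depth-$i$ tree independently with probability $\varepsilon$. Marked vertices draw their scores from $Q'_\pm$, according to their truth, and the others draw from $Q_0$. Given the tree, the marks, and the truths, the probability of deciding $+1$ depends on the truths only at marked vertices. It is nondecreasing in them, by~\eqref{eq:order} and the identity $\varepsilon(Q'_+-Q'_-)=Q_+-Q_-$. We will couple the two scenarios so that all marked truths are ordered.

\emph{Active vertices.} Proceed from the leaves to the root. Call a vertex $v$ \emph{active} if it is marked, or if at least two of its children have, in their own subtrees, an active vertex at most $J-1$ generations below $v$. Activity depends only on the marked subtree of $v$.

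We claim that a vertex at any depth is active with probability at most $2\varepsilon$. This holds at depth $i$. Suppose that it holds at all depths below $v$. The number of qualifying children of $v$ is Poisson. Its mean is at most the expected number of active descendants within $J-1$ generations, which is at most $2\varepsilon V$. Hence $v$ is active with probability at most $\varepsilon+(2\varepsilon V)^2/2\le2\varepsilon$, as claimed.

With probability at least $1-2\varepsilon V$, no vertex at depth less than $J$ is active. Condition on a tree and marks with this property. This does not affect the copying process.

\emph{Coupling.} Let $\mathcal F$ be the set of active vertices with no active proper ancestor, listed by nondecreasing depth. Every marked vertex belongs to $\mathcal F$ or descends from a member of $\mathcal F$. Take $v\in\mathcal F$, and let $u$ be its ancestor $J-1$ generations up. Since $v$ has depth at least $J$, the vertex $u$ has a parent.

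No earlier $v'\in\mathcal F$ lies in the subtree of $u$. Otherwise, the last common ancestor of $v$ and $v'$ would be a proper ancestor of both, at most $J-1$ generations above each. It would be active, contrary to the definition of $\mathcal F$.

Given the community of the parent of $u$, the community of $v$ is therefore independent of those of the earlier members of $\mathcal F$. It equals $\C_0$ with probability at most
\begin{align}
\lambda^J+(1-\lambda^J)\pi\le1/2.
\end{align}
Whatever the earlier truths on $\mathcal F$ are, the truth of $v$ is thus $+1$ with conditional probability at most $1/2$ under $x^+$, and at least $1/2$ under $x^-$. Sampling $\mathcal F$ in order, we can couple the two scenarios so that each truth on $\mathcal F$ under $x^+$ is at most the corresponding truth under $x^-$.

Given these truths, the subtrees below $\mathcal F$ evolve independently. Use the same copying decisions in both scenarios. A fresh truth is $+1$ with probability $\pi$ under $x^+$ and $1-\pi$ under $x^-$, so fresh draws can be ordered as well. The order then holds at every marked vertex. Removing the conditioning gives
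\begin{align}
\Prob_{x^+}(\hx_{k,i}=+1)\le\Prob_{x^-}(\hx_{k,i}=+1)+2\varepsilon V.
\end{align}
The average of the two error probabilities is at least $1/2-\varepsilon V$, which implies~\eqref{eq:sbmlower}.

\subsection{The Rule with a Negative Weight}

We use the martingales of Kesten and Stigum~\cite{ks}. Let $m\in[-1,1]$ be the mean truth of a freshly drawn community, and let $\mathcal L_j$ be generation $j$. Define
\begin{align}
\bW_j=\frac{|\mathcal L_j|}{D^j},\qquad\bG_j=\frac1{(D\lambda)^j}\sum_{v\in\mathcal L_j}\Big(\frac{\bs_{v,1}}d-m\Big).
\end{align}
The variable $\bW_j$ has mean $1$ and variance at most $1/(D-1)\le1/(\kappa-1)$.

Given the community of a vertex $u$, the sum of $\bx_v-m$ over its children has mean $D\lambda(\bx_u-m)$ and variance at most $4D$. Replacing $\bs_{v,1}/d$ by $\bx_v$ in $\bG_j$ therefore gives a martingale that starts at $x_k-m$ and whose $j$-th increment has variance at most $4\kappa^{-j}$. By~\eqref{eq:moments}, the observation noise adds variance at most $2\kappa^{-j}/d$, which is at most $1/\kappa$ for $j\ge t$. For such $j$, the variable $\bG_j$ has mean $x_k-m$ and variance at most $5/(\kappa-1)$.

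By Chebyshev's inequality, the four variables $\bW_t,\bW_{2t},\bG_t,\bG_{2t}$ are all within $1/10$ of their means, except with probability at most $1200/(\kappa-1)$. On this event, since $|x_k-m|\le2$,
\begin{align}
\Big|\frac{\bG_j}{\bW_j}-(x_k-m)\Big|\le\frac13,\qquad j\in\{t,2t\}.
\end{align}
Substituting $\overline\by_j=m+\lambda^j\bG_j/\bW_j$ into~\eqref{eq:extrapolate} gives
\begin{align}
\bz=m+\frac{\bG_t}{\bW_t}-\lambda^t(1-\lambda^t)\frac{\bG_{2t}}{\bW_{2t}}.
\end{align}
Hence $|\bz-x_k|\le\frac13+\frac14\cdot\frac73<1$, and the decision is correct.

\end{document}
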